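# Optimal Markov Parameter Identification with Complex Poles via Logarithmic Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a stable Single Input Single Output (SISO) Linear Time-Invariant (LTI) system can be identified from $N$ noisy episodes of length $T$. The system has order at most $n$ and residues of bounded $\ell_1$ norm. Its poles lie in a known compact subset of the open unit disc, which may be any conjugate-symmetric set without one-point components. We let $n$, the target index $k$ and the logarithm of the signal-to-noise ratio grow in proportion to $T$, with $\lim k/T>1$ and $\lim n/T\neq 1/2$. In this regime we find the exact exponential rate of the minimax error, both for the $k$-th Markov parameter and for the transfer function in the $\mathcal H_\infty$ norm. Both rates are values of extremal problems for logarithmic potentials. They yield a critical order. Above it, regularized Chebyshev approximation is rate optimal among all estimators. Below it, a nonlinear estimator has exponentially smaller $\mathcal H_\infty$ error, unless the parametric rate is already attained. Without a residue bound, we obtain the $\mathcal H_\infty$ rate in closed form for $\lim n/T<1/2$ and regions that contain their outer radius $\rho$. Noise is then amplified subexponentially exactly when $\lim T/n\ge 2(1+\rho)/(1-\rho)$.

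## 1. Introduction

An experiment of length $T$ on an LTI system involves only its first $T$ Markov parameters, whereas prediction and robust control depend on all of them. A finite-time theory of identification therefore has to say how much the observed Markov parameters reveal about the others.

For the observed parameters, least squares is well understood (Oymak and Ozay, 2019; Zheng and Li, 2021). The remaining ones are usually set to zero (Tu et al., 2017) or generated by a fitted realization (Oymak and Ozay, 2019; Sarkar et al., 2021). Truncation ignores the structure of the system. Guarantees for realizations involve Hankel singular values, and recovering a realization is exponentially ill-conditioned in the order (Li et al., 2022).

Li and Mo (2023) proposed a third method. For real poles and bounded residues, they extrapolate linearly, with coefficients from a regularized uniform approximation of $\lambda^{k-1}$. They prove upper bounds and leave complex poles open. They do not determine the best possible error, or whether anything is lost by ignoring the order. For complex pole regions, Li et al. (2025) found the optimal rate of approximation by models with preselected poles. That rate concerns the size of the model and does not account for the length of the episodes.

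Related questions have been studied in approximation theory. Monomials were approximated on an interval by Newman and Rivlin (1976) and Sachdeva and Vishnoi (2014), and on special cusped domains by Cowal et al. (2025). Faber series give error estimates on connected sets (Beckermann and Reichel, 2009). Sharp rates of noisy extrapolation are known for convex classes of analytic and completely monotone functions (Demanet and Townsend, 2019; Brown and Grabovsky, 2024). For sums of a limited number of undamped exponentials, Zhang (2026) found the extrapolation exponent up to a constant factor. We know of no earlier exact rate that accounts jointly for the pole region, the order, the episode length and the noise. Systems of bounded order do not form a convex class, so the theory of optimal linear estimation (Donoho, 1994) does not give it.

In the proportional regime of Section 2, our contributions are the following.

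- We find the exact minimax error exponents for a Markov parameter and for the transfer function, for every pole region satisfying Assumption 1 (Theorem 2). The lower bounds cover all estimators and all adaptively chosen bounded inputs. One algorithm attains both exponents without knowing the order.
- We locate the critical order above which the Chebyshev method is rate optimal. When the $\mathcal H_\infty$ rate is slower than parametric, we show that every linear estimator is exponentially suboptimal below that order (Theorem 3).
- We find the exact rate of best polynomial approximation of a monomial on every such region (Theorem 1).
- Without a residue bound, for $\lim n/T<1/2$ and regions containing their outer radius, we compute the rate of noise amplification in closed form (Theorem 4).

Section 2 states the problem. Sections 3 and 4 treat exact and noisy data. Section 5 evaluates the formulas in two examples, and Section 6 concludes. All proofs are in the appendices.

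## 2. Problem Formulation

We study the real SISO system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
driven by independent zero-mean Gaussian white noises with covariances $Q$ and $R$. Its Markov parameters are $H_t=CA^{t-1}B$, and its transfer function is $G(z)=\sum_{t\ge1}H_tz^{-t}$.

We write $\mathbb D$ for the open unit disc, $\mathbb T$ for the unit circle and $\|\cdot\|_S$ for the uniform norm on $S$. "Symmetric" always refers to complex conjugation.

**Assumption 1.** The poles lie in a known nonempty compact symmetric set $K\subset\mathbb D$, no connected component of which is a single point. We put $\rho=\max_{z\in K}|z|$.

Intervals, discs, damping sectors and conjugate pairs of pole clusters are all allowed. Let $\mathcal S(n,C_m)$ be the class of real systems with
$$H_t=\sum_{j=1}^n c_j\lambda_j^{t-1},\qquad \lambda_j\in K,\qquad \sum_{j=1}^n|c_j|\le C_m .$$
Zero residues are permitted, and $n=\infty$ stands for arbitrary finite order.

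**Assumption 2.** There are $N$ episodes with independent noise, each started from the zero-input steady state. In each episode, inputs $u_0,\dots,u_{T-1}\in[-1,1]$ are applied and $y_1,\dots,y_T$ are recorded. Inputs may depend on all earlier data. The noise component of each output has variance at most a known $\Sigma>0$.

The minimax errors are
$$\mathcal R_k=\inf\sup\big(\mathbb E|\hat H_k-H_k|^2\big)^{1/2},\qquad \mathcal R_G=\inf\sup\big(\mathbb E\|\hat G-G\|_{\mathbb T}^2\big)^{1/2}.$$
The infimum is over input rules and estimators. The supremum is over $\mathcal S(n,C_m)$ and the noise covariances allowed by Assumption 2.

We fix $K$ and let $T\to\infty$ with
$$\frac nT\to\nu\in(0,\infty],\qquad \frac kT\to\kappa\in(1,\infty),\qquad \frac1T\log\Big(C_m\sqrt{N/\Sigma}\Big)\to\sigma\in(0,\infty). \tag{1}$$

**Remark 1.** For fixed $C_m$ and $\Sigma$, (1) makes $T$ proportional to $\log N$. This is the scale on which the truncation error $\rho^T$ competes with the noise level $N^{-1/2}$. An error $e^{-TE}$ then equals $N^{-E/(2\sigma)+o(1)}$, so our exponents give the exact power of $N$.

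## 3. Identification in the Noise-Free Case

Suppose that $H_1,\dots,H_T$ are known exactly. The method of Li and Mo (2023), with $K$ in place of an interval, returns $\hat H_k=\sum_{t=1}^T\alpha_{t-1}H_t$, where $\boldsymbol\alpha$ solves the following problem.

**Problem 1.**
$$e_{T,k}=\min_{\boldsymbol\alpha\in\mathbb R^T}\Big\|z^{k-1}-\sum_{t=0}^{T-1}\alpha_tz^t\Big\|_K .$$

Its worst-case error over $\mathcal S(\infty,C_m)$ is $C_me_{T,k}$.

### 3.1 Performance Analysis

For a function $\phi$ on $\mathbb C$, define the *mountain-pass value*
$$P_\kappa(\phi)=\inf_{\Gamma}\ \sup_{z\in\Gamma}\big(\phi(z)-\kappa\log|z|\big),$$
where $\Gamma$ runs over all paths from a point of $K$ to infinity. Let $g_K$ be the Green function, with pole at infinity, of the unbounded component of $\mathbb C\setminus K$, extended by zero.

**Theorem 1.** Under Assumption 1, if $k/T\to\kappa\in(1,\infty)$, then
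$$e_{T,k}=\exp\big(-T\,[P_\kappa(g_K)+o(1)]\big).$$

**Remark 2.** Suppose that $\rho\in K$ and $g_K(z)\ge g_K(|z|)$ for $|z|\ge\rho$. Every path meets each circle $|z|=x\ge\rho$, so the real ray is optimal and
$$P_\kappa(g_K)=\max_{x\ge\rho}\big(g_K(x)-\kappa\log x\big).$$
Truncation has exponent $\kappa\log(1/\rho)$, and the gain over it depends on the shape of $K$.

- For a disc of radius $r$ with nonnegative center, the gain is positive exactly when $\kappa<\rho/r$.
- For $K=[-\rho,\rho]$, the gain is the classical binomial-tail exponent $\operatorname{artanh}(1/\kappa)+\frac\kappa2\log(1-\kappa^{-2})$. This lies between $1/(2\kappa)$ and $(\log 2)/\kappa$. Theorem 1 of Li and Mo (2023), as printed, would give $1/\kappa$. That exponent has to be halved, in agreement with Sachdeva and Vishnoi (2014).

## 4. Identification in the Noisy Scenario

### 4.1 Minimax Identification Error

For a measure $\tau$, write $U^\tau(z)=\int\log|z-x|\,d\tau(x)$. Call $\phi=c+U^\tau$ *admissible* if $c\in\mathbb R$, $\tau$ is a symmetric probability measure on $K\cup\mathbb T$, and
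$$\phi\ge0\ \text{ on }\mathbb C,\qquad \phi\ge\sigma\ \text{ on }\mathbb T\cap\operatorname{supp}\tau .$$
The *charge* of $\phi$ is $\tau(K)$. Put $M(\phi)=\inf_{\mathbb T}\phi$, and define
$$E_\kappa(\nu)=\inf_\phi P_\kappa(\phi),\qquad E_G(\nu)=\inf_\phi M(\phi), \tag{2}$$
where both infima are over admissible $\phi$ of charge at most $2\nu$. The function $\sigma+\log^+|z|$ is admissible with charge zero. Hence both values are finite, and $E_G(\nu)\le\sigma$.

**Theorem 2.** Under Assumptions 1 and 2 and the scaling (1) with $\nu\ne1/2$,
$$\mathcal R_k=C_m\,e^{-T[E_\kappa(\nu)+o(1)]},\qquad \mathcal R_G=C_m\,e^{-T[E_G(\nu)+o(1)]} .$$
The infima in (2) are attained, and Algorithm 1 below achieves both rates.

**Remark 3.** One can think of $e^{T\phi}$ as $|q|$ for a polynomial $q$ of degree about $T$, and expand $1/q$ in partial fractions. The poles in $K$ form the difference of two systems, so there may be $2n$ of them. The condition $\phi\ge0$ bounds their residues. The poles on $\mathbb T$ have residues below the noise level, and they cancel the first $T$ Markov parameters of that difference. The data therefore cannot separate the two systems.

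### 4.2 Identification Algorithms

Both algorithms apply a unit impulse in every episode and average the $t$-th outputs to obtain $\tilde H_t$. The first selects a model consistent with the data, as in set-membership identification (Milanese and Taragna, 2005).

> **Algorithm 1** (consistent model of least order)
>
> **Input:** $K$, $C_m$, $\Sigma$, $N$ and $\tilde H_1,\dots,\tilde H_T$.
>
> 1. Set $\theta=T\sqrt{\Sigma/N}$.
> 2. Among the systems in $\mathcal S(\infty,C_m)$ with $\max_{t\le T}|\hat H_t-\tilde H_t|\le\theta$, choose one of least order. If there is none, choose the zero system.
>
> **Output:** the Markov parameters and transfer function of the chosen system.

Step 2 is nonconvex, and we make no claim about its running time. The second algorithm is the convex method of Li and Mo (2023), posed on $K$.

**Problem 2.** With $\gamma=\Sigma/(C_m^2N)$, solve
$$\min_{\boldsymbol\alpha\in\mathbb R^T}\Big\|z^{k-1}-\sum_{t=0}^{T-1}\alpha_tz^t\Big\|_K^2+\gamma\|\boldsymbol\alpha\|_1^2 .$$

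The *Chebyshev estimator* sets $\hat H_k=\tilde H_k$ for $k\le T$ and $\hat H_k=\sum_t\alpha_{t-1}\tilde H_t$ for $k>T$. It returns $\hat G=\sum_k\hat H_kz^{-k}$.

To compare the two, let $V$ solve the obstacle problem
$$V=\sup\big\{v\text{ subharmonic}:\ v\le\log^+|z|+O(1),\ \ v\le0\text{ on }K,\ \ v\le\sigma\text{ on }\mathbb T\big\}. \tag{3}$$
This is a weighted extremal function in the sense of Saff and Totik (1997). Let $\Omega$ be the continuous function on $\overline{\mathbb D}$ that equals $0$ on $K$, equals $1$ on $\mathbb T$ and is harmonic elsewhere.

**Theorem 3.** Under the hypotheses of Theorem 2, $V$ is the smallest admissible function. Let $\nu^*$ be half of its charge.

(a) The Chebyshev estimator achieves the exponents $P_\kappa(V)$ and $M(V)$. If $\nu\ge\nu^*$, these equal $E_\kappa(\nu)$ and $E_G(\nu)$.

(b) If $M(V)<\sigma$ and $\nu<\nu^*$, then $E_G(\nu)>M(V)$. No estimator that uses fixed inputs and is affine in the outputs has an $\mathcal H_\infty$ exponent above $M(V)$.

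(c) $M(V)=\sigma$ if and only if $\sigma\max_{\mathbb T}|\nabla\Omega|\le1$. In that case $\mathcal R_G=\sqrt{\Sigma/N}\,e^{o(T)}$.

**Remark 4.** Above the order $\nu^*T$, no realization method improves on the worst-case rate of linear extrapolation, even if it is given the true order. Part (c) gives the shortest episodes that permit the parametric rate for systems of arbitrary order:
$$T\sim\max_{\mathbb T}|\nabla\Omega|\cdot\log\big(C_m\sqrt{N/\Sigma}\big).$$

### 4.3 Systems without a Residue Bound

Nearly repeated poles can have very large residues, so we also consider dropping $C_m$. Put $\beta=(1-\rho)/(1+\rho)$. Define $\psi(s)=0$ for $0<s\le\beta$. For $\beta<s<1$, define
$$\psi(s)=\int_\beta^s\sqrt{\frac{s^2-t^2}{1-t^2}}\,\frac{dt}t=s\operatorname{artanh}\frac\zeta s-\operatorname{artanh}\zeta,\qquad \zeta=\sqrt{\frac{s^2-\beta^2}{1-\beta^2}} .$$

**Theorem 4.** (a) Let $2n<T$. Any two strictly proper systems of order at most $n$ with poles in $|z|\le\rho$, repeated or not, satisfy
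$$\|G-G'\|_{\mathbb T}\le\frac{2^{11}T^6}{(1-\rho)^2}\,e^{T\psi(2n/T)}\max_{t\le T}|H_t-H'_t| .$$

(b) Let Assumptions 1 and 2 hold with $\rho\in K$, and let $n/T\to\nu\in(0,1/2)$. For any $N=N(T)$, the minimax error over all real systems of order at most $n$ with poles in $K$ is
$$\mathcal R_G=\sqrt{\Sigma/N}\;e^{T[\psi(2\nu)+o(1)]}.$$

**Remark 5.** The amplification in (b) is subexponential exactly when $\lim T/n\ge2(1+\rho)/(1-\rho)$. Its rate is the same for $[-\rho,\rho]$ as for the full disc of radius $\rho$. In this regime, real poles therefore help only in combination with a residue bound.

**Remark 6.** The value $\nu=1/2$ has to be excluded in Theorem 2. For $\nu<1/2$, Theorem 4(a) gives $E_G(\nu)\ge\sigma-\log(1/\beta)$. For $\nu>1/2$, the admissible function $g_K$ gives $E_G(\nu)\le M(g_K)$. Thus the exponent jumps when $\sigma$ is large.

## 5. Numerical Results

The numbers in this section are evaluations of the formulas above, not simulations.

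First let $\rho=0.95$, the radius used by Li and Mo (2023). The table gives the factor $e^{T\psi(2n/T)/n}$ by which each state multiplies the minimax error when the residues are unrestricted.

| $T/n$ | $\downarrow2$ | 4 | 10 | 20 | 40 | $\ge78$ |
|---|---|---|---|---|---|---|
| factor per state | 1521 | 226 | 33.6 | 8.54 | 2.36 | 1 |

With exact data, $2n$ Markov parameters determine the system. Avoiding exponential noise amplification takes 39 times as many.

Next let $K$ be the disc with diameter $[0,0.8]$, and let the residues be bounded. Here $\Omega=\log_2\big|\frac{2z-1}{1-z/2}\big|$ outside $K$, so $\max_{\mathbb T}|\nabla\Omega|=3/\log2$. For arbitrary order, the parametric rate holds up to $\sigma=(\log2)/3\approx0.231$, where $\nu^*=1/6$. For $\sigma\ge\log3.5$ we have $V=g_K$ and $\nu^*=1/2$. The $\mathcal H_\infty$ exponent of the Chebyshev estimator is then $\log1.5\approx0.405$, against $0.223$ for truncation.

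## 6. Conclusion

We have determined the minimax exponents for identifying stable SISO systems with complex poles from short episodes, in the regime (1) with $\nu\ne1/2$. The pole region, the noise and the order enter as the support, the obstacle height and the charge of a logarithmic potential. The formula shows when linear Chebyshev extrapolation is optimal and when knowledge of the order helps. The subexponential factors, and an efficient optimal algorithm below the critical order, remain open.

## Appendix A. Proof of Theorem 2

The reduction to a deterministic extremal problem is standard (Donoho, 1994). So are weighted Fekete points (Saff and Totik, 1997) and the optimization of contours in a potential field (Gonchar and Rakhmanov, 1989). The main work is to show that the contour bound is sharp for every region and under a limit on the number of poles.

### A.1 Preliminaries

We use the following classical facts (Ransford, 1995; Saff and Totik, 1997; Hörmander, 1994). For this form of (F5), see Bedford and Taylor (1988).

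**(F1) Descent.** If positive measures on a fixed compact set converge weakly, $\tau_T\to\tau$, then $U^{\tau_T}\to U^\tau$ in $L^1_{\rm loc}$ and pointwise off that set. If $z_T\to z$, then $\limsup U^{\tau_T}(z_T)\le U^\tau(z)$.

**(F2) Hartogs' lemma.** Let $v_T$ be subharmonic and locally uniformly bounded above. The upper semicontinuous regularization $v$ of $\limsup v_T$ is subharmonic (possibly $-\infty$) and equals $\limsup v_T$ almost everywhere. If $g$ is continuous and $v<g$ on a compact set, then $v_T<g$ there for large $T$.

**(F3) Continuity principle.** If the restriction of $U^\tau$ to $\operatorname{supp}\tau$ is finite and continuous, then $U^\tau$ is continuous on $\mathbb C$.

**(F4) Non-thinness.** Let $S$ be connected with more than one point, and let $v$ be subharmonic near $x\in\overline S$. Then $v(x)=\limsup_{z\to x,\,z\in S\setminus\{x\}}v(z)$.

**(F5) Domination.** Let $\phi=c+U^\tau$ be bounded below, with $\tau$ a compactly supported probability measure. If $v$ is subharmonic on $\mathbb C$, $v\le\log^+|z|+O(1)$ and $v\le\phi$ on $\operatorname{supp}\tau$, then $v\le\phi$ on $\mathbb C$.

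**(F6) Bernstein–Walsh.** If no component of a compact set $S$ is a point, then $g_S$ is continuous and vanishes on $S$. Every polynomial satisfies $|p|\le\|p\|_Se^{(\deg p)g_S}$.

A subharmonic function is the limit of its averages over small discs. Hence an almost-everywhere inequality between it and a continuous function holds everywhere. Also, by Assumption 1, every $x\in K$ lies in arbitrarily small nondegenerate continua contained in $K$.

In the appendices we index from zero and write $k$ for $k-1$. Let $\epsilon=\epsilon_T$ be any sequence with $T^{-1}\log(1/\epsilon)\to\sigma$. For a complex measure $\mu$ on $K$, put
$$h_t=\int x^t\,d\mu(x),\qquad F(z)=\int\frac{d\mu(x)}{z-x}.$$
Call $\mu$ *hidden* if it gives conjugate values to conjugate sets, its total variation satisfies $\|\mu\|\le1$, and $|h_t|\le\epsilon$ for $0\le t<T$.

Let $\omega=1$ on $K$ and $\omega=\epsilon$ on $\mathbb T$. For compact symmetric $Z\subset K$, define
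$$W_Z(z)=\sup\{|p(z)|:\ \deg p\le T,\ \ \omega|p|\le1\text{ on }Z\cup\mathbb T\},$$
$$\delta(Z)=\min_{\deg p<T}\max\{\|z^k-p\|_Z,\ \epsilon\|p\|_{\mathbb T}\}.$$
The function $W_Z$ is symmetric, and for large $T$,
$$1\le W_Z(z)\le\epsilon^{-1}\max(1,|z|)^T. \tag{4}$$

**Lemma 1.** Some hidden measure on $Z$ has $h_k=\delta(Z)$.

*Proof.* In $C(Z)\oplus C(\mathbb T)$ with the maximum norm, $\delta(Z)$ is the distance from $(z^k,0)$ to the subspace $\{(p,\epsilon p):\deg p<T\}$. The Hahn–Banach theorem gives measures $\mu$ on $Z$ and $\mu'$ on $\mathbb T$ with
$$\|\mu\|+\|\mu'\|\le1,\qquad \int x^kd\mu=\delta(Z),\qquad \int x^td\mu=-\epsilon\int x^td\mu'\quad(t<T).$$
Symmetrizing $\mu$ replaces each $h_t$ by its real part. ∎

### A.2 Upper bound for hidden measures

**Proposition 1.** For infinitely many $T$, let $\mu$ be a hidden measure with at most $2n$ support points, with no restriction if $n=\infty$. Then there is an admissible $\phi$, continuous off $K$ and of charge at most $2\nu$, such that along a subsequence
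$$\limsup T^{-1}\log|h_k|\le-P_\kappa(\phi),\qquad \limsup T^{-1}\log\|F\|_{\mathbb T}\le-M(\phi).$$

*Proof. Step 1: the potential.* Let $Z=\operatorname{supp}\mu$. Choose $x_0,\dots,x_T\in Z\cup\mathbb T$ to maximize
$$\prod_j\omega(x_j)\prod_{i<j}|x_i-x_j|.$$
Exchanging one point shows that the Lagrange polynomials of these nodes satisfy $\omega|L_j|\le\omega(x_j)$ on $Z\cup\mathbb T$.

Let $q=a\prod_j(z-x_j)$, with $a>0$ chosen so that $\min_j\omega(x_j)|q'(x_j)|=1$. Then
$$\frac{|q(z)|}{1+|z|}\le W_Z(z)\le|q(z)|\sum_j\frac1{|z-x_j|}. \tag{5}$$
The left inequality comes from testing with $L_j/\omega(x_j)$ at a minimizing index. The right one is Lagrange interpolation.

By (4) and (5) at $z=3$, the sequence $T^{-1}\log a$ is bounded. Pass to a subsequence on which it converges to some $c$ and $T^{-1}\sum_j\delta_{x_j}\to\tau$. Then $\tau$ is a probability measure with $\tau(K)\le2\nu$. Put $\phi=c+U^\tau$.

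The sum in (5), divided by $T+1$, is locally bounded away from zero and has bounded integrals on compact sets. So (F1) gives $T^{-1}\log W_Z\to\phi$ in $L^1_{\rm loc}$ and pointwise off $K\cup\mathbb T$. Hence $\phi$ and $\tau$ are symmetric, and by (4),
$$0\le\phi\le\sigma+\log^+|z|. \tag{6}$$

Every $x\in\mathbb T\cap\operatorname{supp}\tau$ is a limit of nodes $x_j\in\mathbb T$, at which $|q'(x_j)|\ge1/\epsilon$. Applying (F1) with that node omitted gives $\phi(x)\ge\sigma$. Thus $\phi$ is admissible and equals $\sigma$ on $\mathbb T\cap\operatorname{supp}\tau$. By (F3) applied to $\tau|_{\mathbb T}$, it is continuous off $K$.

*Step 2: the transfer function.* Let $\mu_0$ be the measure on $\mathbb T$ with density $\sum_{t<T}h_tx^{-t}$ with respect to normalized arc length. Then $\|\mu_0\|\le T\epsilon$. The measure $\xi=\mu-\mu_0$ annihilates polynomials of degree less than $T$, and $\int x^kd\xi=h_k$.

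The transform $\hat\xi(z)=\int d\xi(x)/(z-x)$ equals $F$ on $\mathbb D\setminus K$. On $|z|>1$ it equals
$$F_1(z)=F(z)-\sum_{t<T}h_tz^{-t-1}.$$
If $\deg p\le T$, then $\xi$ annihilates $(p(z)-p(x))/(z-x)$, so
$$p(z)\hat\xi(z)=\int\frac{p(x)\,d\xi(x)}{z-x}.$$
Optimizing over $p$ gives
$$|\hat\xi(z)|\le\frac{T+1}{W_Z(z)\operatorname{dist}(z,K\cup\mathbb T)} .$$
We also have $|F-F_1|\le T\epsilon\max(1,|z|^{-T})$. Therefore, off $K\cup\mathbb T\cup\{0\}$,
$$\limsup T^{-1}\log|F|\le\max(-\phi,-\sigma),$$
$$\limsup T^{-1}\log|F_1|\le\max(-\phi,-\sigma-\log|z|).$$

Off $K\cup\{0\}$, the functions $F$ and $F_1$ are analytic and both majorants are continuous. By (F2), the bounds hold locally uniformly there, including across $\mathbb T$. By (6), the first majorant is $-\phi$ for $|z|\le1$, and the second is $-\phi$ for $|z|\ge1$. This proves the claim on $\|F\|_{\mathbb T}$. It also gives
$$|\hat\xi|\le e^{-T(\phi-o(1))} \tag{7}$$
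almost everywhere, uniformly on compact sets avoiding $K\cup\{0\}$.

*Step 3: the Markov parameter.* Put $\Phi=\phi-\kappa\log|z|$ and $P=P_\kappa(\phi)$, and fix $\eta>0$. The function $\Phi$ is upper semicontinuous. It tends to $+\infty$ at $0$ and to $-\infty$ at infinity. Let $D$ be the unbounded component of $\{\Phi<P-\eta\}$. By (F4), $\Phi\le P-\eta$ on $\overline D$.

If $\overline D$ met $K$, a path from $K$ to infinity would lie in $\{\Phi<P-\eta/2\}$, contrary to the definition of $P$. So $\partial D$ is a compact set avoiding $K\cup\{0\}$, and $\Phi=P-\eta$ on it. Choose a compact neighborhood $\mathcal N$ of $\partial D$ that avoids $K\cup\{0\}$ and on which $\Phi>P-2\eta$.

Mollify the indicator of $\mathbb C\setminus D$. This gives a compactly supported smooth $\chi$ with $0\le\chi\le1$, $\chi=1$ on $K$ and $\operatorname{supp}\nabla\chi\subset\mathcal N$. The Cauchy–Pompeiu formula for $\chi z^k$ yields
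$$h_k=\int\chi x^k\,d\mu_0-\frac1\pi\int_{\mathcal N}z^k\,\hat\xi(z)\,\bar\partial\chi(z)\,dA(z).$$
By (7), the last term is at most $e^{-T(P-2\eta-o(1))}$ in modulus. The first term is at most $T\epsilon$, which obeys the same bound if $P-2\eta<\sigma$.

If instead $P-2\eta\ge\sigma$, then $\mathcal N\subset\mathbb D$, because (6) gives $\Phi\le\sigma$ on $|z|\ge1$. In that case $\chi=0$ on $\mathbb T$ and the first term vanishes. Letting $\eta\to0$ completes the proof. ∎

### A.3 Construction of hidden measures

**Proposition 2.** Let $\phi=c+U^\tau$ be admissible with charge less than $2\nu$.

(i) If $a>M(\phi)$, then for all large $T$ some hidden measure has $\|F\|_{\mathbb T}\ge e^{-aT}$.

(ii) If $a>P_\kappa(\phi)$, then for all large $T$ some hidden measure has $|h_k|\ge e^{-aT}$.

In both cases the measure has finite support, of size at most $2n-2$.

*Proof. Step 1: nodes.* Take a small $\eta>0$ with $(1+\eta)\tau(K)<2\nu$. Put $T'=(1+\eta)T$ and $\phi_\eta=(1+\eta)\phi$. Since $\phi\ge0$, the measure $\tau$ has no atoms, and $\log|z-\cdot|$ is $\tau$-integrable for every $z$.

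Let $b$ be the $\tau$-mass of the closed upper half-plane. Draw $\lfloor bT'\rfloor$ independent points $x_i$ from the normalized restriction of $\tau$ to that half-plane. Let $X$ be the set of these points and their conjugates, and put
$$q=e^{cT'}\prod_{x\in X}(z-x).$$
By the law of large numbers, $\frac1{T'}\sum_{x\in X}\delta_x\to\tau$. The same law, conditionally on $x_1$, gives $\frac1{T'}\log|q'(x_1)|\to\phi(x_1)$ in probability.

By exchangeability and Markov's inequality, we can choose outcomes for which the empirical measures converge and all but $o(T)$ nodes satisfy $|q'(x)|\ge e^{T'\phi(x)-o(T)}$, with a uniform $o(T)$. Delete the exceptional nodes, with their conjugates, from $X$ and from $q$. Distances between nodes are at most 2, so each remaining $|q'(x)|$ decreases by a factor of at most $2^{o(T)}$.

For large $T$, the polynomial $q$ is real, $\deg q\ge T+1$, and $Z=X\cap K$ has at most $2n-4$ points. Admissibility gives
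$$\omega(x)|q'(x)|\ge e^{-o(T)}\qquad(x\in X). \tag{8}$$
Lagrange interpolation on $X$ now gives $W_Z(z)\le e^{o(T)}\max_{x\in X}|q(z)/(z-x)|$. By (F1),
$$\limsup T^{-1}\log W_Z(z_T)\le\phi_\eta(z)\qquad\text{whenever }z_T\to z. \tag{9}$$

*Step 2: proof of (i).* If $M(\phi)\ge\sigma$, take $\mu=\frac\epsilon2(\delta_x+\delta_{\bar x})$ with $x\in K$. Then $\|F\|_{\mathbb T}\ge|h_0|=\epsilon$.

Otherwise, choose $a'$ with $M(\phi)<a'<\min(a,\sigma)$. By upper semicontinuity, some $z$ with $|z|>1$ has $\phi(z)<a'$. Take $\eta$ so small that $\phi_\eta(z)<a'$, and let
$$\mu=\sum_{x\in Z}\frac{\delta_x}{q'(x)}.$$
Since $\deg q\ge T+1$, we have $\sum_{x\in X}x^t/q'(x)=0$ for $t<T$. Hence (8) gives $|h_t|\le\epsilon e^{o(T)}$ for $t<T$, and $\|\mu\|\le e^{o(T)}$. The maximum principle and the partial fractions of $1/q$ give
$$\|F\|_{\mathbb T}\ge|F(z)|\ge|q(z)|^{-1}-\epsilon e^{o(T)}\ge\tfrac12e^{-a'T}.$$
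Multiplying $\mu$ by a factor $e^{-o(T)}$ makes it hidden.

*Step 3: reduction of (ii) to one polynomial.* Choose $a'\in(P_\kappa(\phi),a)$, and $L>1$ with $\sigma-(\kappa-1)\log L<a'$. The set $\{\phi-\kappa\log|z|<a'\}$ is open and avoids $0$. It therefore contains a polygonal path $\Gamma$ from some $z_0\in K$ to some $z_1$ with $|z_1|=L$. Take $\eta$ so small that
$$\phi_\eta<a'+\kappa\log|z|\qquad\text{on }\Gamma. \tag{10}$$

Put $\Delta=\sup_{x\in K}\delta(Z\cup\{x,\bar x\})$, which is positive. By Lemma 1, it suffices to prove $1/\Delta=O(e^{a'T})$.

Let $p$ be a minimizer for $\delta(Z)$, and $p_x$ a minimizer for $\delta(Z\cup\{x,\bar x\})$. Then $\omega|p-p_x|\le2\Delta$ on $Z\cup\mathbb T$, so $|p(x)-p_x(x)|\le2\Delta W_Z(x)$. Also $|x^k-p_x(x)|\le\Delta$ and $W_Z\ge1$. Hence $f=(z^k-p)/\Delta$ satisfies
$$|f|\le3W_Z\qquad\text{on all of }K. \tag{11}$$

*Step 4: lowering the degree.* The degree of $f$ is $k$, which is too large for (F5). The operator $z\frac d{dz}-k$ removes its leading term, so
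$$r=zf'-kf=(kp-zp')/\Delta$$
has degree less than $T$. Bernstein's inequality gives $\|r\|_{\mathbb T}\le(k+T)/\epsilon$. Let $v$ be the regularized upper limit of $T^{-1}\log|r|$. Then $v\le\sigma+\log^+|z|$. In particular, $v\le\phi_\eta$ on $\mathbb T\cap\operatorname{supp}\tau$.

Now let $x\in K$ and $\phi_\eta(x)<b_1<b_2$. By (9) and (11), there is a fixed nondegenerate continuum $S$ with $x\in S\subset K$ such that $\|f\|_S\le e^{b_1T}$ for large $T$. By (F6), $|f|\le e^{b_2T}$ on a fixed disc around $x$. Cauchy's estimate then gives $|r|\le e^{b_2T+o(T)}$ on a smaller disc. Hence $v\le\phi_\eta$ on $K$.

Applying (F5) to $v/(1+\eta)$ shows that $v\le\phi_\eta$ everywhere. By (F2) and (10), $|r(z)|\le e^{a'T}|z|^k$ on $\Gamma$ for large $T$. Since $(f/z^k)'=r/z^{k+1}$,
$$\frac1\Delta=\frac{p(z_1)}{\Delta z_1^k}+\frac{f(z_0)}{z_0^k}+\int_\Gamma\frac{r(z)}{z^{k+1}}\,dz .$$
The first term has modulus at most $\epsilon^{-1}L^{T-k}\le e^{a'T}$. The second is $O(e^{a'T})$ by (9)–(11). The third is $O(e^{a'T})$ because $\Gamma$ is fixed. ∎

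### A.4 Completion of the proof

*Strict charge constraint.* For $\nu\ne1/2$, the infima in (2) do not change if the charge is required to be less than $2\nu$. This is clear for $2\nu>1$.

For $2\nu<1$, let $\phi$ have charge exactly $2\nu$. Let $U_K$ and $U_{\mathbb T}$ be the potentials of the normalized restrictions of $\tau$ to $K$ and to $\mathbb T$. Both are locally bounded, because both are locally bounded above and $\phi\ge0$. Their difference vanishes at infinity, so $|U_{\mathbb T}-U_K|\le d$ for a constant $d$. For small $t>0$, the function
$$\phi+t(U_{\mathbb T}-U_K+d)$$
is admissible, has charge $2\nu-t$, and lies between $\phi$ and $\phi+2td$.

Proposition 2 therefore gives hidden measures that realize the exponents in (2). Applying Proposition 1 to them shows that each infimum is attained by a function continuous off $K$.

*Upper bound.* The errors $\tilde H_t-H_t$ are centered Gaussian with variance at most $\Sigma/N$. With probability at least $1-2Te^{-T^2/2}$, the true system is therefore feasible in Algorithm 1. On this event the output has order at most $n$. Its difference from the true system, divided by $2C_m$, is a hidden measure with at most $2n$ atoms for $\epsilon=\theta/C_m$.

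Apply Proposition 1 to nearly worst such measures along an arbitrary subsequence. This bounds the two errors by $C_me^{-T(E_\kappa(\nu)-o(1))}$ and $C_me^{-T(E_G(\nu)-o(1))}$. On the complementary event both errors are at most $2C_m/(1-\rho)$, so its contribution is negligible.

*Lower bound.* Take $\epsilon=C_m^{-1}\sqrt{\Sigma/(NT^3)}$ and a measure $\mu$ from Proposition 2. Its support has at most $2n-2$ points, so it splits into symmetric sets $Y_1,Y_2$ of at most $n$ points each. The measures $C_m\mu|_{Y_1}$ and $-C_m\mu|_{Y_2}$ define two systems in $\mathcal S(n,C_m)$. Give both $Q=0$ and $R=\Sigma$.

Under any input rule, the conditional means of each output differ by at most $TC_m\epsilon$. By the chain rule, the Kullback–Leibler divergence between the two laws of the data is at most
$$NT\cdot\frac{(TC_m\epsilon)^2}{2\Sigma}=\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point bound gives $\mathcal R_k\ge C_m|h_k|/4$ and $\mathcal R_G\ge C_m\|F\|_{\mathbb T}/4$. ∎

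## Appendix B. Proof of Theorem 3

By (F5), every competitor in (3) lies below every admissible function. Run Step 1 of Proposition 1 with $Z=K$. The resulting $\phi$ is admissible and satisfies (6). It also satisfies $\phi\le g_K$, because $W_K\le e^{Tg_K}$ by (F6). So $\phi$ is itself a competitor.

Hence $V=\phi$ is the smallest admissible function. It is continuous off $K$ by Step 1, and on $K$ because $0\le V\le g_K$.

(a) Both $P_\kappa$ and $M$ are monotone, so $V$ attains both infima when $\nu\ge\nu^*$.

As in Li and Mo (2023), the bias of the Chebyshev estimator is at most $C_m$ times its approximation error, and its variance is at most $\|\boldsymbol\alpha\|_1^2\Sigma/N$. Put $\epsilon=\sqrt\gamma$. By symmetry, $\delta(K)$ has a real minimizer $p$, whose coefficients satisfy $\|\boldsymbol\alpha\|_1^2\le T\|p\|_{\mathbb T}^2$. The root mean squared error is therefore at most $C_m\sqrt{1+T}\,\delta(K)$. Lemma 1 and Proposition 1 with $n=\infty$ give the exponent $P_\kappa(V)$.

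Since $|h_k|\le\|F\|_{\mathbb T}$, the same two results give
$$\delta(K)\le\min\{\rho^k,\ e^{-T(M(V)-o(1))}\}$$
uniformly in $k\ge T$. The first $T$ parameters have error at most $C_m\epsilon$, and $M(V)\le\sigma$. Summing over all indices gives the exponent $M(V)$ for $\hat G$.

(b) Let $\phi$ attain $E_G(\nu)$ and be continuous off $K$. Suppose that $M(\phi)=M(V)$, and let $w\in\mathbb T$ minimize $\phi$. Then $\phi(w)=V(w)<\sigma$, so $w$ lies in the support of neither measure.

Consider the domain formed by the annulus $\rho<|z|<1$ and a small disc around $w$. On it, $\phi-V$ is harmonic, nonnegative and zero at $w$, so it vanishes identically. The charge is determined by the flux through a circle in the annulus. Thus $\phi$ has charge $2\nu^*>2\nu$, a contradiction.

For fixed inputs, $Q=0$ and $R=\Sigma$, the mean squared error of an affine estimator is convex in $G$. The class $\mathcal S(\infty,C_m)$ is the convex hull of $\mathcal S(2,C_m)$. So the lower bound of Appendix A.4 for $n=\infty$ applies to such an estimator whenever $n\ge2$.

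(c) Let $\tilde V=\sigma\Omega$ on $\overline{\mathbb D}$ and $\tilde V=\sigma+\log|z|$ outside. Comparing the normal derivatives on the two sides of $\mathbb T$ shows that $\tilde V$ is subharmonic exactly when $\sigma\max_{\mathbb T}|\nabla\Omega|\le1$. In that case it competes in (3), so $M(V)=\sigma$.

Conversely, if $M(V)=\sigma$, uniqueness for the Dirichlet problem gives $V=\tilde V$, so $\tilde V$ is subharmonic. The last claim follows from $M(V)\le E_G(\nu)\le\sigma$. ∎

## Appendix C. Proof of Theorem 1

Put $P=P_\kappa(g_K)$, which is positive. Choose $\sigma>P+\max_{\mathbb T}g_K$ and $\epsilon=e^{-\sigma T}$. Then $g_K$ is both admissible and a competitor in (3), so $V=g_K$.

Every hidden measure satisfies $|h_k|\le(1+\sqrt T)\,\delta(K)$, as one sees by writing $z^k=(z^k-p)+p$. Together with Lemma 1 and Propositions 1 and 2 for $n=\infty$, this gives
$$\delta(K)=e^{-T(P+o(1))}.$$

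By symmetry, allowing complex coefficients does not change Problem 1. A solution $p$ satisfies $\|p\|_K\le2$, so (F6) gives
$$e_{T,k}\le\delta(K)\le\max\big\{e_{T,k},\ 2e^{-T(\sigma-\max_{\mathbb T}g_K)}\big\}.$$
The last entry is smaller than $\delta(K)$ for large $T$. Hence $e_{T,k}=\delta(K)$ for large $T$. ∎

## Appendix D. Proof of Theorem 4

The measure below is the one known from incomplete polynomials (Lorentz, 1977; Saff and Totik, 1997). The ratio $(1+\rho)/(1-\rho)$ is the largest group delay of a Blaschke factor with zero $\rho$. It also governs the Fourier coefficients of powers of that factor (Szehr and Zarouf, 2020).

**Lemma 2.** Let $0<s<1$ and $|\lambda|\le\rho$. There is a function
$$J_\lambda=s\log|z-\lambda|+U^{\tau_\lambda}+\text{const}$$
with the following properties.

- $\tau_\lambda$ is a positive measure of mass $1-s$ on $\mathbb T$, with continuous potential.
- $-\psi(s)\le J_\lambda\le0$ on $\mathbb T$, and $J_\lambda=0$ on $\operatorname{supp}\tau_\lambda$.
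- For $\lambda=\rho$, the measure is symmetric and $J_\rho(1)=-\psi(s)$.

*Proof.* By rotation, assume $\lambda=r\ge0$. Put $\beta_r=(1-r)/(1+r)\ge\beta$.

If $s\le\beta_r$, take $J_r=s\log|(z-r)/(1-rz)|$ in $\mathbb D$ and $J_r=\log|z|$ outside. The density of $\tau_r$ with respect to normalized arc length is $1-s(1-r^2)/|z-r|^2$, which is nonnegative.

If $s>\beta_r$, let $\varsigma$ have density $\frac1{\pi t}\sqrt{\frac{t-s^2}{1-t}}$ on $[s^2,1]$. Stieltjes inversion gives
$$\frac sy+\int\frac{d\varsigma(t)}{y-t}=\frac1y\sqrt{\frac{y-s^2}{y-1}} . \tag{12}$$
Letting $y\to\infty$ shows that $\varsigma$ has mass $1-s$. The boundary values of (12) on $(s^2,1)$ are imaginary. So $S(y)=s\log|y|+U^\varsigma(y)+\text{const}$ can be normalized to vanish on $[s^2,1]$. By (12), it increases on $(0,s^2)$. Define
$$y(z)=\frac{(z-r)(1-rz)}{(1+r)^2z},\qquad J_r(z)=\frac12S(y(z))+\frac12\log|z|+\frac s2\log\Big|\frac{z-r}{1-rz}\Big| .$$
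The map $y$ sends $\mathbb T$ onto $[\beta_r^2,1]$, and
$$y(z)-y(e^{i\vartheta})=-\frac{r\,(z-e^{i\vartheta})(z-e^{-i\vartheta})}{(1+r)^2z}.$$
Hence $J_r$ has the stated form, with $\tau_r$ the symmetric lift of $\varsigma$ to $\mathbb T$.

On $\mathbb T$ we have $J_r=\frac12S(y)\le0$, with equality on $\operatorname{supp}\tau_r$. Its minimum there is
$$J_r(1)=\frac12S(\beta_r^2)=-\int_{\beta_r}^s\sqrt{\frac{s^2-t^2}{1-t^2}}\,\frac{dt}t\ge-\psi(s),$$
with equality for $r=\rho$. ∎

*Proof of (a).* Put $s=2n/T$ and $F=G-G'=\sum_{t\ge0}h_tz^{-t-1}$. List the poles of $F$ with multiplicity, adding points at the origin if necessary, as $\lambda_1,\dots,\lambda_{2n}$. Define
$$J=\frac1s\sum_jJ_{\lambda_j}=\sum_j\log|z-\lambda_j|+U^\tau+c,\qquad b(z)=\prod_j\frac{z-\lambda_j}{1-\bar\lambda_jz}.$$
Here $\tau$ is an atomless measure of mass $T-2n$ on $\mathbb T$. The function $J-\log|b|$ is harmonic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. By Lemma 2,
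$$\log|b|-T\psi(s)\le J\le0\qquad\text{in }\mathbb D. \tag{13}$$

Split $\mathbb T$ into $T-2n$ arcs of $\tau$-mass one, and pick a point $x_i$ in each. Let
$$q=e^c\prod_j(z-\lambda_j)\prod_i(z-x_i)=\sum_{j=0}^Tq_jz^j.$$
For $z\in\mathbb D$, the total variation of $\log|z-\cdot|$ on $\mathbb T$ is $2\log\frac{1+|z|}{1-|z|}$. Therefore
$$\Big(\frac{1-|z|}2\Big)^2e^{J(z)}\le|q(z)|\le\Big(\frac2{1-|z|}\Big)^2e^{J(z)}. \tag{14}$$
Cauchy's estimate on $|z|=1-1/T$ gives $|q_j|\le16T^2$.

Since $q$ cancels the poles of $F$, the product $qF$ is the polynomial $\sum_{0\le t<j\le T}q_jh_tz^{j-t-1}$. Thus
$$|qF|\le16T^4\max_{t<T}|h_t|\qquad\text{in }\mathbb D.$$

On the circle $|z|=1-(1-\rho)/(4T)$, each factor of $b$ has modulus at least $1-1/(2T)$, so $|b|\ge1/2$. By (13) and (14), on that circle
$$|q|\ge\frac{(1-\rho)^2}{128\,T^2}\,e^{-T\psi(s)}.$$
This gives the stated bound for $|F|$ on that circle. The maximum principle on its exterior transfers the bound to $\mathbb T$.

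*Proof of (b).* Choose a model in the class whose misfit $\max_{t\le T}|\hat H_t-\tilde H_t|$ is within $\sqrt{\Sigma/N}$ of the infimum. We have $\mathbb E\max_t|\tilde H_t-H_t|^2\le T\Sigma/N$. Part (a) and the continuity of $\psi$ then give the upper bound.

For the lower bound, put $s=2\nu$. Let $Y\subset K$ be a small symmetric nondegenerate continuum containing $\rho$. Let $U_Y$ be the potential of its equilibrium measure, which is bounded below. The number
$$\eta=\max_{z\in\mathbb T}\big|U_Y(z)-\log|z-\rho|\big|$$
tends to zero as $Y$ shrinks. Define
$$\phi=\sigma+\eta+J_\rho+s\big(U_Y-\log|z-\rho|\big).$$
Then $\phi\ge\sigma$ on $\operatorname{supp}\tau_\rho$, and $\phi\ge0$ everywhere once $\sigma$ is large. So $\phi$ is admissible with charge $2\nu$, and $M(\phi)\le\sigma-\psi(s)+2\eta$.

Apply Theorem 2 to the subclass with $C_m=e^{\sigma T}\sqrt{\Sigma/N}$. It gives
$$\mathcal R_G\ge\sqrt{\Sigma/N}\,e^{T(\psi(s)-2\eta-o(1))}.$$
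Letting $\eta\to0$ completes the proof. ∎
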